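# Tail indices of free disposal support curves without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit laws of the free disposal hull estimator of a monotone frontier, and of its Nadaraya version, depend on a tail index $\rho_x$ attached to each input level $x$. We ask which values this index can take when the frontier is only assumed nondecreasing. Suppose that there are $p$ inputs and that the joint density behaves uniformly like a power $\beta>-1$ of the distance to the frontier, with a continuous positive coefficient. We prove that, at almost every $x$ where a limit law exists, this law is Weibull and $\rho_x-\beta-1$ is an integer. The integer counts the inputs in which the frontier is asymptotically linear. For strictly increasing frontiers, possibly discontinuous, the integers that can occur on a set of positive measure are exactly those between $0$ and $p$ other than $p-1$.

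**Key words:** free disposal hull, tail index, regular variation, kernel estimator, blow-up.

**AMS subject classification:** 62G32; 60G70; 28A75

## 1 Main results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, in which $X\in\mathbb R_+^p$ lists the inputs of a firm and $Y\ge0$ is its output. For an input level $x$, put $Z^x=Y\mathbb 1(X\le x)$ and denote by $\xi_\alpha(x)$ the $\alpha$th quantile of its distribution function $F_{Z^x}$. The endpoint $\xi_1(x)$ is nondecreasing in $x$, and it is the production frontier under free disposal. The largest transformed observation $Z^x_{(n)}$ is the free disposal hull (FDH) estimator of Deprins, Simar and Tulkens (1984).

Daouia, Gardes and Girard (2012) applied Nadaraya's smoothing to this univariate sample. With a kernel whose support is $[-c,c]$ and a bandwidth $h$, their frontier estimator is $\hat\xi_1(x)=Z^x_{(n)}+hc$. It has a nondegenerate limit law exactly when $F_{Z^x}$ lies in a maximum domain of attraction. In the domain $\mathrm{DA}(\Psi_{\rho_x})$ of the Weibull law with index $\rho_x$, they obtained the optimal bandwidth

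$$h_{opt}(x)=\{\xi_1(x)-\xi_{1-1/n}(x)\}\,(c\rho_x)^{-1}\Gamma(1/\rho_x).\tag{1}$$

When $\rho_x$ is unknown, they estimate it separately at each $x$ as a real parameter. However, all the variables $Z^x$ come from one joint distribution. Our question is how much freedom this leaves to $\rho_x$.

The available answers concern regular frontiers. Park, Simar and Weiner (2000) found $\rho_x=p+1$ when the density jumps at a smooth, strictly increasing frontier. Hwang, Park and Ryu (2002) treated one input, a strictly increasing Lipschitz frontier, and a density behaving like a power $\beta$ of the distance to the frontier. The closest result is Corollary 2.2 of Daouia, Florens and Simar (2010). It gives $\rho_x=\beta+p+1$ when $Z^x$ has an exact power tail whose parameters are differentiable in $x$ and the frontier has positive partial derivatives.

Free disposal requires none of this regularity. A monotone function may have dense jumps, or may increase strictly with zero gradient almost everywhere. One might expect such frontiers to produce arbitrary fractional indices.

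We keep the power behaviour of the density, stated as (A1) below, and drop all smoothness of the frontier. Theorem 1 shows that $\rho_x=\beta+1+d(x)$ at almost every $x$ where a limit law exists. Here $d(x)$ is the number of inputs in which the frontier is asymptotically linear. The theorem also gives an equivalent of the tail. Theorem 2 shows that, again almost everywhere, $d(x)=p-1$ forces the remaining input to be slack. Theorem 3 constructs strictly increasing frontiers for every other value of $d(x)$. For instance, with two inputs, a uniform distribution and a strictly increasing frontier, the index can equal $1$ or $3$ almost everywhere, but it can equal $2$ only on a null set.

Theorem 1 is in the spirit of the theorem of Marstrand (1964), according to which the exponent of a density is an integer. The plan of the proof comes from Preiss (1987): find one flat blow-up, then propagate flatness through the rigidity of limits that are nearly flat at infinity. Mattila (2005) treats the related case of unique tangent measures. These results concern masses of balls and do not apply here, where the relevant sets are one-sided and can be arbitrarily elongated. Our use of mixed differences is a discrete form of the differentiation behind the corollary of Daouia *et al.* (2010).

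Section 2 states the theorems, Section 3 gives examples, and the proofs are in the Appendix.

## 2 Limit theorems

We write $\ell\in\mathrm{RV}_s$ if $\ell$ is positive and $\ell(\theta t)/\ell(t)\to\theta^s$ as $t\downarrow0$, for every $\theta>0$. Our only assumption is the following.

**(A1)** The frontier $\xi_1$ is finite and positive on $(0,1]^p$, and $(X,Y)$ has a density $f$ carried by $\{(x,y):x\in(0,1]^p,\ 0\le y<\xi_1(x)\}$. There are $\beta>-1$ and a continuous function $g:[0,1]^p\to(0,\infty)$ such that, uniformly on this set,

$$f(x,y)/\{\xi_1(x)-y\}^\beta-g(x)\longrightarrow0\quad\text{as}\quad\xi_1(x)-y\downarrow0.$$

The uniform distribution below any bounded, positive, nondecreasing frontier satisfies (A1) with $\beta=0$. Let $\mathcal D$ be the set of $x\in(0,1)^p$ for which $F_{Z^x}$ belongs to some maximum domain of attraction.

Consider the loss of output $\tau\mapsto\xi_1(x)-\xi_1(x-\tau e_i)$ caused by reducing input $i$. We call this input *linear* at $x$ if the loss is in $\mathrm{RV}_1$, and *slack* if the loss vanishes for some $\tau>0$. An input with a positive finite partial derivative is linear, but the definition also allows a slowly varying factor that tends to zero.

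Let $I=I(x)$ be the set of linear inputs, $J$ its complement, and $d(x)$ the cardinality of $I$. Writing $|\cdot|$ for Lebesgue measure, put

$$r_i(x,t)=\big|\{\tau\in[0,x_i]:\xi_1(x-\tau e_i)>\xi_1(x)-t\}\big|,$$

$$L(x,t)=\int_{0\le v\le x_J}\mathbb 1\{\xi_1(x_I,v)>\xi_1(x)-t\}\,g(x_I,v)\,dv,$$

with $L(x,t)=g(x)$ if $J$ is empty.

**Theorem 1.** *Assume (A1). For almost every $x\in\mathcal D$:*

*(i) $F_{Z^x}\in\mathrm{DA}(\Psi_{\rho_x})$ with $\rho_x=\beta+1+d(x)$.*

*(ii) $L(x,\cdot)\in\mathrm{RV}_0$ and, as $t\downarrow0$,*

$$\mathbb P\{Z^x>\xi_1(x)-t\}\sim\frac{\Gamma(\beta+1)}{\Gamma(\rho_x+1)}\,t^{\beta+1}L(x,t)\prod_{i\in I(x)}r_i(x,t).\tag{2}$$

For a given $\beta$, the FDH estimator and its smoothed version therefore have only $p+1$ possible limit types outside a null set of inputs. The fractional part of $\rho_x$ is that of $\beta$, however rough the frontier may be. Inverting (2) gives the scale $\xi_1(x)-\xi_{1-1/n}(x)$ needed in (1). The theorem does not assert that a limit exists, and Section 3 contains a frontier for which $\mathcal D$ is null.

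When $\beta$ is known, the index can be recovered exactly. Take a consistent estimator of $\rho_x$, such as the Pickands estimator in Theorem 2.3(i) of Daouia *et al.* (2010), and round it to the nearest element $\tilde\rho_x$ of $\{\beta+1,\dots,\beta+p+1\}$. Then $\mathbb P(\tilde\rho_x=\rho_x)\to1$ for almost every $x\in\mathcal D$. Any procedure designed for a known index thus keeps its limit law when it is run with $\tilde\rho_x$. The gain can be large. Under the conditions of their Theorem 2.5, plugging in the unrounded Pickands estimator multiplies the asymptotic variance of their frontier estimator by $\frac32(1-2^{-1/\rho_x})^{-2}$, which is about $17$ for $\rho_x=2$.

Slack inputs are the obvious way to obtain $d(x)<p$. When exactly one input fails to be linear, they are the only way.

**Theorem 2.** *Assume (A1). For almost every $x\in\mathcal D$ with $d(x)=p-1$, the remaining input is slack at $x$. In particular, if $\xi_1$ is strictly increasing in each input, then $\rho_x\ne\beta+p$ for almost every $x\in\mathcal D$.*

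For $p=1$, strict monotonicity thus gives the classical value $\rho_x=\beta+2$ almost everywhere on $\mathcal D$. With several inputs it excludes nothing more than Theorems 1 and 2 do.

**Theorem 3.** *Let $p\ge1$, $\beta>-1$ and $d\in\{0,\dots,p\}\setminus\{p-1\}$. There is a distribution satisfying (A1), whose frontier is strictly increasing in each input on $(0,1]^p$, such that $F_{Z^x}\in\mathrm{DA}(\Psi_{\beta+1+d})$ for almost every $x\in(0,1)^p$.*

The frontiers that we construct for $d\le p-2$ are discontinuous. We do not decide whether they can be taken continuous.

## 3 Illustrations

In each example the density is proportional to $\{\xi_1(x)-y\}^\beta$ below the frontier.

### 3.1 Case of a single input

For $\xi_1(x)=x$ and $\beta=0$, we have $L=2$ and $r_1(x,t)=t$ for small $t$. Formula (2) returns the tail $t^2$ of the triangular example in Daouia *et al.* (2012).

The null set in Theorem 1 cannot be removed. For any $s>0$, the frontier $\xi_1(x)=2-(\frac12-x)_+^{1/s}$ has $\rho_{1/2}=\beta+1+s$.

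Next let $\xi_1(x)=\sum_{k\ge1}4^{-k}\lceil2^kx\rceil$. Take a non-dyadic $x$, and let $x_k$ be the largest multiple of $2^{-k}$ below it. Then $\xi_1(x)-\xi_1(x_k+)\le4^{-k}$, while the jump at $x_k$ is at least $4^{-k}$. The loss of output at least doubles across $\tau=x-x_k$, so the input is not linear. It is not slack either. By Theorems 1 and 2, $\hat\xi_1(x)$ has no nondegenerate limit law, for almost every $x$.

### 3.2 Case of several inputs

The frontiers $1+x_1+\dots+x_d$, for $0\le d\le p$, attain all the values allowed by Theorem 1. The Leontief frontier $\min_ix_i$ has one linear input and $p-1$ slack inputs almost everywhere. Its index is $\beta+2$ in every dimension.

For $p\ge2$ and $\beta=d=0$, Theorem 3 gives a strictly increasing frontier on which the FDH error is asymptotically exponential almost everywhere. Its order is $n^{-1}$ up to a slowly varying factor. The construction places almost every step of the frontier in a corner formed by much larger neighbouring steps. From nearly every input level that dominates a step, one of these neighbours contributes far more probability, so the step hardly disturbs the tail of $Z^x$. Such corners need at least two dimensions.

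## Appendix: Proofs

We reverse the axes. For $u\in Q=[0,1)^p$, put $\phi(u)=-\xi_1(\mathbf 1-u)$ and $w(u)=g(\mathbf 1-u)$. Set $\phi=+\infty$ on $\mathbb R_+^p\setminus Q$, so that $\phi$ is nondecreasing. Define

$$S(u,y)=\int_{v\ge u}\mathbb 1\{\phi(v)<y\}\,w(v)\,dv,\qquad W_u(t)=S(u,\phi(u)+t).$$

We write $r_i(u,t)$ for the length $r_i$ at $x=\mathbf 1-u$. The bandwidth does not appear again, and $h$ now denotes an increment.

For complementary sets of indices $I$ and $J$, we view $\mathbb R^I$ and $\mathbb R^J$ as coordinate subspaces, and put

$$L^J_u(t)=\int_{\mathbb R_+^J}\mathbb 1\{\phi(u+v)<\phi(u)+t\}\,w(u+v)\,dv.$$

An integral over no coordinates means evaluation at $0$. Products and quotients of vectors are taken coordinatewise, and $\pi(a)$ is the product of the coordinates of $a$. Boxes have sides parallel to the axes. For a box $B$ parallel to $\mathbb R^I$, let $\Delta_B$ be the alternating sum over its corners, the lowest corner having sign $+$. Inclusion and exclusion give

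$$\Delta_BS(\cdot,y)=\int_{B+\mathbb R_+^J}\mathbb 1\{\phi(v)<y\}\,w(v)\,dv.\tag{A.1}$$

We use four standard facts.

* A real function that is monotone in each of finitely many variables is measurable, and is differentiable almost everywhere (Chabrillac and Crouzeix, 1987).
* A sequence of such functions, with values in $[-\infty,\infty]$, has a subsequence converging to a monotone function at all continuity points of the latter (Helly's theorem). The convergence is locally uniform if the limit is finite and continuous.
* At almost every point of a measurable set, the set fills a proportion tending to one of the boxes containing the point, as their diameter tends to zero (the strong density theorem; Jessen, Marcinkiewicz and Zygmund, 1935).
* Almost every point of a measurable set is the lowest corner of arbitrarily small cubes having all their corners in the set. This follows from the continuity of translation in $L^1$.

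The exceptional sets below are measurable, since monotonicity allows the limits defining them to be taken along rationals.

**Lemma 1.** *Let $x\in(0,1)^p$ and $u=\mathbf 1-x$. Then $F_{Z^x}\in\mathrm{DA}(\Psi_\rho)$ if and only if $W_u\in\mathrm{RV}_s$ with $s=\rho-\beta-1\ge0$. In that case*

$$\mathbb P\{Z^x>\xi_1(x)-t\}\sim\frac{\Gamma(\beta+1)\Gamma(s+1)}{\Gamma(\rho+1)}\,t^{\beta+1}W_u(t).\tag{A.2}$$

*The other domains of attraction occur only on a null set.*

**Proof.** Let $V(t)$ be the probability in (A.2). By (A1) and Fubini's theorem,

$$V(t)\sim\int_0^t(t-\tau)^\beta W_u(\tau)\,d\tau.$$

The Laplace–Stieltjes transform of the right-hand side is $\Gamma(\beta+1)\lambda^{-\beta-1}\widehat W_u(\lambda)$. Karamata's Tauberian theorem states that a nondecreasing $U$ with finite transform belongs to $\mathrm{RV}_s$, $s\ge0$, if and only if $t\mapsto\widehat U(1/t)$ does, and that then $\widehat U(1/t)\sim\Gamma(s+1)U(t)$ (Bingham, Goldie and Teugels, 1987, Theorem 1.7.1′). A negative $s$ is impossible because $\widehat W_u$ is nonincreasing. Since $F_{Z^x}\in\mathrm{DA}(\Psi_\rho)$ means $V\in\mathrm{RV}_\rho$, the equivalence and (A.2) follow.

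The finite endpoint excludes the Fréchet domain. In the Gumbel domain, the auxiliary function is negligible compared with the distance to the endpoint (Resnick, 1987, Section 1.1). Then $V(t/2)/V(t)\to0$, so $V$ decays faster than any power. But wherever $\phi$ is differentiable, $W_u(t)/t^p$ is bounded away from zero as $t\downarrow0$. $\square$

Let $R$ be the set of $u\in(0,1)^p$ at which $W_u$ is regularly varying, and let $s(u)$ be the index. Call a compact set $E\subset R$ *uniform* if $s$ is continuous on $E$ and $W_u(\theta t)/W_u(t)\to\theta^{s(u)}$ uniformly in $u\in E$ and locally uniformly in $\theta>0$. By the theorems of Lusin and Egorov, each subset of $R$ of positive measure contains a uniform set of positive measure.

Uniformity will be used as follows. Suppose that $s>0$ on $E$, and let $u_n\in E$, $t_n\to0$ and $\nu_n>0$. Suppose also that $\{\phi(u_n)-y_n\}/t_n\to\psi\in\mathbb R$, and that $S(u_n,y_n+t_ny)/\nu_n$ is bounded for one value $y>\psi$. Then, along a subsequence,

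$$S(u_n,y_n+t_ny)/\nu_n\longrightarrow\sigma\,(y-\psi)_+^s\quad\text{for all }y,\tag{A.3}$$

where $\sigma=\lim W_{u_n}(t_n)/\nu_n\ge0$ and $s=\lim s(u_n)\in s(E)$.

Call a compact set $E'\subset E$ a *core* of $E$ if, for every nonempty $I$, the strong density property of $E$ within the plane $u+\mathbb R^I$ holds at $u$, uniformly in $u\in E'$. By the theorems of Fubini and Egorov, a set of positive measure has a core of positive measure.

A *down-set* is a set $D\subset\mathbb R_+^q$ that contains $[0,v]$ whenever it contains $v$.

**Lemma 2.** *Let $D$ be a bounded down-set, let $D'\subset D$ satisfy $|D'|\ge\kappa|D|>0$, and put $K=2q/\kappa$. Some $v\in D'$ has positive coordinates and satisfies $D\cap[v,\infty)\subset[v,Kv]$.*

**Proof.** The points that lie in $D$ after their $i$th coordinate is multiplied by $K$ form a set of measure $|D|/K$. Choose $v\in D'$ outside these $q$ sets and outside the coordinate hyperplanes. $\square$

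Let $I$ have $s\ge1$ elements, and put $\varepsilon=1/(10p)$. We say that $u$ is *$I$-flat at scale $t$* if there is $a\in(0,\infty)^I$, with $u\pm2a\in Q$, such that

$$\Big|\phi(u+az)-\phi(u)-t\sum_{i\in I}z_i\Big|\le\varepsilon t\quad\text{for all }z\in[-2,2]^I,\tag{A.4}$$

$$S(u-2a,\phi(u)+t)\le2(2s+1)^s\,W_u(t).\tag{A.5}$$

The next lemma finds flat points, and the one after it shows that flatness persists at smaller scales.

**Lemma 3.** *Let $E$ be a uniform set of positive measure on which $s>0$.*

*(i) The set $s(E)$ contains an integer.*

*(ii) If $s$ is constant on $E$, there is a set $I$ of $s$ indices with the following property. For every $N$, there are $u\in E$ and $t\le1/N$ such that $u$ is $I$-flat at the scales $t,2t,\dots,2^Nt$.*

**Proof.** *Step 1: blow-up.* Take a strong density point $u_0\in E$. Choose $\eta\in(0,\frac12]$ such that $E$ misses at most a fraction $2^{-p-1}$ of $[u_0,u_0+b]$ whenever $0<b\le2\eta\mathbf 1$. Consider the down-sets

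$$D_t=\{v\ge0:\phi(u_0+v)<\phi(u_0)+t\}.$$

Since $W_{u_0}$ is regularly varying and $w$ is bounded above and away from zero, there is $\kappa>0$ with $|\eta D_t|\ge\kappa|D_{2t}|$ for small $t$. Let $t_n\downarrow0$. Lemma 2 gives $v_n\in\eta D_{t_n}$ with $D_{2t_n}\cap[v_n,\infty)\subset[v_n,Kv_n]$. Put

$$\phi_n(z)=\frac{\phi(u_0+v_nz)-\phi(u_0)}{t_n},\qquad S_n(z,y)=\frac{S(u_0+v_nz,\phi(u_0)+t_ny)}{\pi(v_n)}.$$

On $U=(1,2)^p$ we have $0\le\phi_n<1$ and

$$\pi(2\mathbf 1-z)\inf w\le S_n(z,2)\le K^p\sup w.$$

Apply Helly's theorem to $\phi_n$, with limit $\psi$, and to $S_n(\cdot,y)$ for each rational $y$. The sets $\{z\in U:u_0+v_nz\in E\}$ have measure at least $\frac12$. Hence so does the set $F$ of points lying in infinitely many of them. After deleting a null set from $F$, we may assume that $\psi$ is differentiable, and all the other limits are continuous, at every point of $F$. Now (A.3) identifies the limits:

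$$S_n(z,y)\longrightarrow\sigma(z)\{y-\psi(z)\}_+^{s_z}\qquad(z\in F,\ y\in\mathbb R),\tag{A.6}$$

with $\sigma(z)>0$ and $s_z\in s(E)$.

*Step 2: proof of (i).* Take a cube $B\subset U$ with corners in $F$. For $y>1$, (A.1) gives $\Delta_BS_n(\cdot,y)=\int_Bw(u_0+v_nz)\,dz$. Therefore

$$\sum_{\text{corners }z}\pm\,\sigma(z)\{y-\psi(z)\}^{s_z}$$

is a positive constant for $y>1$. If no $s_z$ were an integer, this sum would be a finite linear combination of positive non-integer powers of $y$, plus $o(1)$, as $y\to\infty$. Such an expression cannot have a finite nonzero limit.

*Step 3: a dichotomy.* From now on $s$ is constant, and so is an integer. We claim that, for each $j$ and almost every $z\in F$, either $\psi(z+he_j)=\psi(z)$ for some $h>0$, or $\partial_j\psi(z)>0$.

Suppose that the first alternative fails. For almost every $z$, there are cubes $B_k$ in the coordinates other than $j$, with lowest corner $z$ and all corners in $F$, that shrink to $z$. We may also assume that $\psi$ is continuous at $z+he_j$ for almost every small $h>0$, and we consider only such $h$.

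By (A.6), the limit in $n$ of $|B_k|^{-1}\Delta_{B_k}S_n(\cdot,y)$ agrees with a polynomial $P_k(y)$ of degree at most $s$ for $y>\max_{B_k}\psi$. By (A.1),

$$0\le\liminf_kP_k(y)\le\limsup_kP_k(y)\le h\sup w\quad\text{if }\psi(z)<y<\psi(z+he_j),$$

$$\liminf_kP_k(y)\ge h\inf w\quad\text{if }y>\psi(z+he_j).$$

The first bound holds on a nonempty interval, so a subsequence of the $P_k$ converges to a polynomial $P$. Letting $h\downarrow0$ in that bound gives $P(\psi(z))=0$. The second bound then gives

$$h\inf w\le P(\psi(z+he_j))\le C\{\psi(z+he_j)-\psi(z)\},$$

which proves the claim.

*Step 4: at least $s$ derivatives are positive.* By Step 3 there are complementary sets $I',J'$, a number $h_0>0$ and a set $F'\subset F$ of positive measure on which $\partial_i\psi>0$ for $i\in I'$ and $\psi(z+h_0e_j)=\psi(z)$ for $j\in J'$.

Take a cube of side $h\le h_0$ with corners in $F'$. Let $z$ be its lowest corner, and put $z'=z+h\sum_{j\in J'}e_j$. Moving along edges shows that $\psi(z')=\psi(z)$. Since $\psi$ is differentiable at $z'$, for each small $\tau>0$ we have $\phi_n<\psi(z)+C\tau$ on $[z,z'+\tau\mathbf 1]$ for large $n$. By (A.6),

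$$\sigma(z)(C\tau)^s\ge h^{\#J'}\tau^{\#I'}\inf w.$$

Letting $\tau\downarrow0$ gives $\#I'\ge s$. Choose $I\subset I'$ with $s$ elements.

*Step 5: flatness.* Let $z_0\in F'$ be a density point of $F$, and put $\alpha=(\tau/\partial_i\psi(z_0))_{i\in I}$. Differentiability at $z_0$ and monotonicity give, as $\tau\downarrow0$,

$$\limsup_n\sup_{z\in[-2,2]^I}\Big|\phi_n(z_0+\alpha z)-\phi_n(z_0)-\tau\sum z_i\Big|=o(\tau).$$

There is $z^-\in F$ with $z^-\le z_0-2\alpha$ and $z^-=z_0-2\alpha+o(\tau)$. The function $\sigma$ is continuous on $F$, by (A.6) at $y=2$. Hence

$$\limsup_n\frac{S_n(z_0-2\alpha,\phi_n(z_0)+\tau)}{S_n(z_0,\phi_n(z_0)+\tau)}\le\frac{\sigma(z^-)\{\tau+\psi(z_0)-\psi(z^-)\}^s}{\sigma(z_0)\tau^s}=(2s+1)^s+o(1).$$

Thus, for each small $\tau$ and all large $n$, the point $u_0+v_nz_0$ is $I$-flat at scale $\tau t_n$, with $a=v_n\alpha$. This point lies in $E$ for infinitely many $n$. Applying this to $\tau,2\tau,\dots,2^N\tau$ proves (ii). $\square$

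**Lemma 4.** *Let $E$ be a uniform set on which $s$ is constant and equal to $\#I\ge1$. Let $E_1$ be a core of $E$, and $E_2$ a core of $E_1$. Suppose that $u_n\in E_2$ is $I$-flat at the scales $2^kt_n$, $0\le k\le N_n$, where $t_n\to0$ and $N_n\to\infty$. Put $b_n=(r_i(u_n,t_n))_{i\in I}$. Then $b_n\to0$ and, locally uniformly in $z\in\mathbb R^I$, $y\in\mathbb R$ and $\theta>0$,*

$$\frac{\phi(u_n+b_nz)-\phi(u_n)}{t_n}\to\sum z_i,\qquad\frac{S(u_n+b_nz,\phi(u_n)+t_ny)}{W_{u_n}(t_n)}\to\Big(y-\sum z_i\Big)_+^s,$$

$$\frac{\pi(b_n)\,L^J_{u_n}(\theta t_n)}{W_{u_n}(t_n)}\to s!\,.$$

**Proof.** The hypotheses pass to subsequences, so it suffices to obtain the conclusions along one subsequence.

*Step 1: a limit on the whole of $\mathbb R^I$.* Suppose that (A.4) holds with $a$ at scale $t$ and with $a'$ at scale $2t$. Evaluating both at $u+2a_ie_i$ shows first that $a_i<a_i'$, and then that $|2a_i/a_i'-1|\le3\varepsilon/2$. Hence $a_i'/a_i\in[2^{1-\delta},2^{1+\delta}]$, where $\delta=1/(2p)$.

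Let $a_n^{(k)}$ be the vector attached to the scale $2^kt_n$, and put $a_n=a_n^{(0)}$. Then $a_n\to0$. We may assume that $a_n^{(k)}/a_n\to\alpha_k$ for each $k$, and the coordinates of $\alpha_k$ lie in $[2^{k(1-\delta)},2^{k(1+\delta)}]$. For $z\in\mathbb R^I$ and $v\in\mathbb R_+^J$, define

$$\phi_n(z,v)=\frac{\phi(u_n+a_nz+v)-\phi(u_n)}{t_n},\qquad S_n(z,y)=\frac{S(u_n+a_nz,\phi(u_n)+t_ny)}{W_{u_n}(t_n)},$$

$$D_n(z,y)=\{v:\phi_n(z,v)<y\},\qquad m_n(z,y)=\frac{\pi(a_n)}{W_{u_n}(t_n)}\int_{D_n(z,y)}w(u_n+v)\,dv.$$

The function $m_n$ is nonincreasing in $z$ and nondecreasing in $y$. Let $\psi$ and $m$ be Helly limits of $\phi_n(\cdot,0)$ and $m_n$.

By (A.4) at the scales $2^kt_n$, the function $\psi$ is finite and tends to $\pm\infty$ at the two ends of every line parallel to an axis. Moreover, for fixed $z$ and large $y$,

$$A(z,y):=\{z'\ge z:\psi(z')<y\}\subset z+[0,Cy^{1+\delta}]^I.\tag{A.7}$$

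For fixed $(z,y)$, the corresponding sets for $\phi_n(\cdot,0)$ remain bounded as $n\to\infty$. By (A.5) and uniformity,

$$\limsup_nS_n(-\alpha_k,2^k)\le C2^{ks}.\tag{A.8}$$

Since $a_n\to0$ and $w$ is uniformly continuous, $S_n(z,y)=(1+o(1))\int_{z'\ge z}m_n(z',y)\,dz'$. Thus (A.8) and monotonicity make the $m_n$ locally bounded. For all $z$ and almost every $y$,

$$S_n(z,y)\longrightarrow S_\infty(z,y):=\int_{z'\ge z}m(z',y)\,dz'.$$

As $u_n\in E_1$, almost every $z$ satisfies $u_n+a_nz\in E$ for infinitely many $n$. By (A.3), we get $S_\infty(z,y)=\sigma(z)\{y-\psi(z)\}_+^s$ for almost every $z$. By (A.8), $\sigma$ is bounded.

The function $S_\infty(\cdot,y)$ is continuous. It is convex in each coordinate, because $m$ is nonincreasing in $z$. Hence $\sigma=\lim_{y\to\infty}y^{-s}S_\infty(\cdot,y)$ is, up to null sets, convex and bounded on almost every line parallel to an axis. It is therefore constant almost everywhere. The constant is positive since $S_\infty(0,y)=y^s$.

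It follows that the monotone function $\psi$ agrees almost everywhere with a continuous function, and so is continuous. Taking $z=0$ gives $\sigma=1$ and $\psi(0)=0$. Locally uniformly, we now have

$$\phi_n(z,0)\to\psi(z),\qquad S_n(z,y)\to\{y-\psi(z)\}_+^s.\tag{A.9}$$

*Step 2: $m$ does not depend on the level.* For a box $B\subset\mathbb R^I$ and almost every $y>\max_B\psi$,

$$\int_Bm(z,y)\,dz=\Delta_B\{y-\psi(\cdot)\}^s,$$

and the right-hand side is a polynomial in $y$. On the other hand, integrating $m$ over $[-\alpha_k,-\alpha_k/2]$ and using (A.8) gives $m(z,y)\pi(\alpha_k/2)\le C2^{ks}$ for $z\ge-\alpha_k/2$ and $y<2^k$. So $m(z,y)=O(y^{s\delta})=O(y^{1/2})$ on $B$, and the polynomial is constant.

Since $m$ is monotone in $y$, we conclude that $m(z,\cdot)$ is constant on $(\psi(z),\infty)$ for almost every $z$. By (A.9) and monotonicity, we also have $m(z,y)>0$ whenever $y>\psi(z)$.

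*Step 3: removing $m$.* We show that, for almost every $z$, there is a number $\tilde\sigma(z)$ such that

$$|A(z,y)|=\tilde\sigma(z)\{y-\psi(z)\}^s\quad\text{for all }y>\psi(z).\tag{A.10}$$

If $J$ is empty, then $m$ is a constant multiple of $\mathbb 1\{\psi(z)<y\}$ and this follows from (A.9). Suppose that $J$ is not empty.

Take a large box $Z=[z^-,z^+]$ and a level $y_1>\psi(z^+)$. Choose them so that $m$ is continuous at $(z^\pm,y_1)$, and at $(z,y_1)$ for almost every $z$. The down-sets $D_n^\pm=D_n(z^\pm,y_1)$ satisfy $D_n^+\subset D_n^-$ and $|D_n^+|\ge\kappa|D_n^-|>0$ for some $\kappa$ and all large $n$.

For $z\in Z$ we have $D_n^+\subset D_n(z,y_1)$. By Step 2, $|D_n^+\setminus D_n(z,y)|=o(|D_n^+|)$ for almost every $(z,y)$ with $z\in Z$ and $\psi(z)<y<y_1$. Integrating over these $(z,y)$ gives

$$\int_{D_n^+}\int_Z\{\phi_n(z,v)-\psi(z)\}_+\,dz\,dv=o(|D_n^+|).$$

By Markov's inequality, the inner integral tends to zero uniformly on sets $D_n'\subset D_n^+$ with $|D_n'|\ge|D_n^+|/2$.

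Since $u_n\in E_2$, we can fix $\eta\in(0,\frac12]$ such that $E_1$ misses less than a fraction $8^{-p}$ of every box $[u_n,u_n+b]$ with $b\in(0,2\eta]^J$. Lemma 2 gives $v_n\in\eta D_n'$ such that

$$D_n^-\cap[v_n,\infty)\subset[v_n,Kv_n],\tag{A.11}$$

with $K$ independent of $n$. For $v\le2v_n$, the function $\phi_n(\cdot,v)$ lies between $\phi_n(\cdot,0)$ and $\phi_n(\cdot,v_n/\eta)$. Both bounds are monotone and converge in $L^1(Z)$ to the continuous function $\psi$. Hence $\phi_n(z,v)\to\psi(z)$ uniformly for $v\le2v_n$ and for $z$ in compact subsets of the interior of $Z$.

We can choose $v\in[v_n,3v_n/2]$ such that all corners of $B_n=[v,v+v_n/2]$ lie in $E_1-u_n$. Indeed, the excluded $v$ have total measure less than $8^{-p}4^{\#J}\pi(v_n)\le2^{-\#J}\pi(v_n)$. Since $E_1$ is a core of $E$, for almost every $z\in Z$ all corners of $u_n+a_nz+B_n$ lie in $E$ for infinitely many $n$.

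Apply (A.3) at each of these corners, with $y_n=\phi(u_n)$ and

$$\nu_n=\pi(a_n)\int_{B_n}w(u_n+v)\,dv.$$

The boundedness required at $y=y_1$ follows from (A.11) and the boundedness of the sets $\{z'\ge z:\phi_n(z',0)<y_1\}$. Each corner yields a multiple of the same function $\{y-\psi(z)\}_+^s$.

By (A.1), the alternating sum over the corners converges to $|A(z,y)|$, provided that $\{\psi=y\}$ is null and that $\{z'\ge z:\psi(z')\le y\}$ lies in the interior of $Z$. The first condition excludes only countably many $y$. Letting $Z$ increase to $\mathbb R^I$ proves (A.10).

*Step 4: $\psi$ is linear.* Fix $i\in I$, and put $\ell(z,y)=|\{h\ge0:\psi(z+he_i)<y\}|$. Let $B$ be a cube parallel to $\mathbb R^{I\setminus\{i\}}$ whose corners satisfy (A.10). Then

$$\int_B\ell(z',y)\,dz'=\Delta_B|A(\cdot,y)|$$

is a polynomial in $y$ for $y>\max_B\psi$. By (A.7) it is $O(y^{3/2})$, so it is affine. Divide by $|B|$ and shrink $B$ to its lowest corner. Since $\psi$ is continuous and monotone, we find that $\ell(z,\cdot)$ is affine on $(\psi(z),\infty)$ for almost every $z$.

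Now $y\mapsto z_i+\ell(z,y)$ is the generalized inverse of $\psi$ on the line $z+\mathbb Re_i$, for $y>\psi(z)$. Letting $z_i\to-\infty$ shows that $\psi$ is affine on almost every such line, and by continuity on all of them. This holds for every $i\in I$. Each $\partial_i\psi$ is then nonnegative and affine in every variable on the whole of $\mathbb R^I$, so it is constant. Thus $\psi(z)=\sum\lambda_iz_i$ with all $\lambda_i>0$.

It follows that $b_{n,i}/a_{n,i}\to1/\lambda_i$, and (A.9) gives the first two limits. Differentiating $S_\infty$ shows that $m=s!\,\pi(\lambda)$ on the open set $\{y>\psi(z)\}$. Hence $m_n(0,\theta)\to s!\,\pi(\lambda)$ for every $\theta>0$, which is the third limit. $\square$

**Proof of Theorem 1.** By Lemma 1, it suffices to show that, for almost every $u=\mathbf 1-x\in R$,

$$s(u)=d(x)\quad\text{and}\quad W_u(t)\sim\frac{1}{d(x)!}\,L(x,t)\prod_{i\in I(x)}r_i(u,t).\tag{A.12}$$

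Indeed, $r_i(u,\cdot)\in\mathrm{RV}_1$ for each linear input, so (A.12) also makes $L(x,\cdot)$ slowly varying.

We always have $s(u)\ge d(x)$, because $W_u(t)\le\sup w\prod_{i\in I(x)}r_i(u,t)$. In particular, (A.12) holds when $s(u)=0$, since then $L(x,\cdot)=W_u$. By Lemma 3(i), the set where $s$ is not an integer contains no uniform set of positive measure, so it is null.

Suppose that (A.12) fails on a set of positive measure. It then fails throughout a uniform set $E$ of positive measure on which $s$ is a fixed positive integer. Choose a core $E_1$ of $E$ and a core $E_2$ of $E_1$, both of positive measure. Let $I$ be given by Lemma 3(ii) applied to $E_2$.

There is an $N$ with the following property: if $u\in E_2$ is $I$-flat at the scales $t,\dots,2^Nt$ and $t\le1/N$, then $u$ is $I$-flat at scale $t/2$. Otherwise a sequence of counterexamples would satisfy the hypotheses of Lemma 4. Its first two limits would give (A.4) and (A.5) at scale $t_n/2$, with $a=b_n/2$, for large $n$.

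By Lemma 3(ii) and induction, some $u\in E_2$ is $I$-flat at all the scales $t_n=2^{-n}t$. Apply Lemma 4 with $u_n=u$. Its first limit gives $r_i(u,\theta t_n)\sim\theta b_{n,i}$ locally uniformly in $\theta>0$, so $b_{n+1,i}/b_{n,i}\to\frac12$. Every small $h$ therefore lies in $[b_{n,i},3b_{n,i}]$ for some large $n$, and

$$\phi(u+\theta he_i)-\phi(u)\sim\theta h\,t_n/b_{n,i}.$$

Each $i\in I$ is thus linear. Since $d(x)\le s$, we get $I(x)=I$. The third limit, used for $\theta\in[1,2]$, gives the equivalence in (A.12). So (A.12) holds at a point of $E$, which is a contradiction. $\square$

**Proof of Theorem 2.** Suppose that Theorem 1 applies at $x$, that $j$ is the only input that is not linear, and that $j$ is not slack. Then $r_j(u,t)\to0$ and $L(x,t)\sim w(u)r_j(u,t)$. So $r_j(u,\cdot)$ is slowly varying. By Fubini's theorem, it is enough to show that such points form a null subset of each line parallel to $e_j$.

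Restrict $\phi$ to such a line, and write $r=r_j$. If the assertion fails, there are $t_0>0$ and a set $E$ of positive length, consisting of points without slack, such that

$$r(u,3t)\le\tfrac54\,r(u,t)\qquad(u\in E,\ t\le t_0).$$

Let $u_0$ be a density point of $E$ at which $\phi$ has a finite derivative, and put $\omega(h)=\phi(u_0)-\phi(u_0-h)$. For small $h$, choose $u\in E\cap[u_0-3h,u_0-2h]$. Then $t=\phi(u_0-h)-\phi(u)$ lies in $(0,t_0]$, and $r(u,t)\le u_0-h-u\le2h$. Consequently

$$r(u,3t)\le u_0-h-u+h/2<u_0-u,$$

so that $\phi(u_0)\ge\phi(u)+3t$. This gives

$$\omega(h)\ge2t\ge2\{\omega(2h)-\omega(h)\},\qquad\omega(h)>0.$$

Thus $\omega(h)\ge\frac23\omega(2h)>0$ for all small $h$. Iterating, we obtain $\omega(2^{-k}h)/(2^{-k}h)\to\infty$, which contradicts the finite derivative at $u_0$. $\square$

The construction for Theorem 3 rests on one ordered partition. Let $C_1,C_2,\dots$ be a finite ordered partition of $[0,1)^q$ into half-open cubes, and let $k(u)$ be the rank of the cube containing $u$. For $k>k(u)$, call $C_k$ *$\epsilon$-heavy for $u$* if

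$$|C_k\cap[u,\infty)|>\epsilon\,|(C_1\cup\dots\cup C_{k-1})\cap[u,\infty)|.$$

**Lemma 5.** *Let $q\ge2$ and $\epsilon\in(0,1)$. There is such a partition, into cubes of side at most $\frac12$, for which $k(\cdot)$ is nondecreasing and the points having an $\epsilon$-heavy cube form a set of measure at most $\epsilon$.*

**Proof.** Choose $\eta\in(0,1)$ with $(1+\eta)^q-1\le\epsilon/2$, and an integer $b$ with $\eta(b-2)\ge1/\epsilon$. Cut the unit cube into $b^q$ equal cubes, labelled by $\{0,\dots,b-1\}^q$. Order the labels by their smallest coordinate, then by their sum, and break any remaining ties arbitrarily. This order extends the coordinatewise order. Every label with a zero coordinate precedes $(1,\dots,1)$.

Freeze the cube labelled $(1,\dots,1)$. Replace each other cube, in its place in the order, by its own ordered subdivision, and again freeze the child labelled $(1,\dots,1)$. Stop after $N$ rounds. The rank is nondecreasing: when points $u\le v$ are first separated, their labels are ordered coordinatewise.

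Let $C=\gamma+[0,h)^q$ be a final cube. It can be heavy only for points $u\notin C$ with $u<\gamma+h\mathbf 1$.

Suppose first that $C$ is frozen. If $u_j\le\gamma_j-\eta h$ for some $j$, then $[u,\infty)$ contains the slab

$$\{v:\gamma_j-\eta h\le v_j<\gamma_j,\ \ \gamma_i+h\le v_i<\gamma_i+(b-1)h\ \text{ for }i\ne j\}.$$

This slab lies in siblings of $C$ whose $j$th label is zero, and so precedes $C$. Its volume is $\eta(b-2)^{q-1}h^q\ge|C|/\epsilon$, because $q\ge2$. So $C$ is heavy only for points of $\{\gamma+(-\eta h,h)^q\}\setminus C$, a set of measure at most $\epsilon|C|/2$.

Suppose next that $C$ is not frozen. All points of $[u,\gamma+h\mathbf 1)\setminus C$ precede $C$. If one side of the box $[u,\gamma+h\mathbf 1)$ is at least $(1+1/\epsilon)h$, its volume is at least $(1+1/\epsilon)|C\cap[u,\infty)|$, and $C$ is not heavy. So $C$ is heavy on a set of measure at most $(1+1/\epsilon)^q|C|$.

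The cubes that are not frozen have total volume $(1-b^{-q})^N$. Summing over all cubes and taking $N$ large proves the lemma. $\square$

**Proof of Theorem 3.** For $d=p$, take $\xi_1(x)=1+\sum x_i$, with the density of Section 3. Otherwise $q=p-d\ge2$, and we first build a function $\chi$ on $[0,1)^q$.

Define nested partitions as follows. At generation $n\ge1$, subdivide each cube of the previous generation by a scaled copy of the partition in Lemma 5 with $\epsilon=2^{-n}$. Let $K_n$ be the number of cubes in that partition. Let $k_n(u)$ be the rank, within its parent, of the generation-$n$ cube containing $u$. Put

$$\chi(u)=\sum_{n\ge1}\delta_n8^{k_n(u)},\qquad\delta_1=1,\quad\delta_{n+1}=\tfrac12\,8^{-K_{n+1}}\delta_n.$$

The terms after the $n$th add up to at most $\delta_n$. Hence $\chi$ is bounded and right-continuous.

Let $v\ge u$ with $v\ne u$, and let $n$ be the first generation separating the two points. Then $k_n(v)>k_n(u)$, and

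$$\ell/2\le\chi(v)-\chi(u)\le\ell,\qquad\text{where }\ell=\delta_n8^{k_n(v)}.\tag{A.13}$$

In particular, $\chi$ is strictly increasing in each variable.

By the Borel–Cantelli lemma, for almost every $u$ and all large $n$, no child of the generation-$(n-1)$ cube of $u$ is $2^{-n}$-heavy for $u$ within that cube. Fix such a $u$, and put

$$T(t)=|\{v\in[0,1)^q:v\ge u,\ \chi(v)<\chi(u)+t\}|.$$

Any two of the levels $\ell=\delta_n8^k$, $1\le k\le K_n$, differ by a factor of at least $8$. So $[t,2t)$ meets at most one interval $[\ell/2,\ell]$. By (A.13), the points counted by $T(2t)-T(t)$, if there are any, lie in a single child $C_k$ of the generation-$(n-1)$ cube of $u$. Moreover $n\to\infty$ as $t\downarrow0$.

Every $v\ge u$ in an earlier child satisfies $\chi(v)-\chi(u)\le\ell/8<t$. Since $C_k$ is not heavy, $T(2t)-T(t)\le2^{-n}T(t)$. As $T$ is positive and monotone, it is slowly varying.

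Finally, on $[0,1)^p$ put

$$\phi(u)=u_1+\dots+u_d+\chi(u_{d+1},\dots,u_p)-C,$$

with $C$ so large that $\phi\le-1$. Take a density proportional to $\{-\phi(\mathbf 1-x)-y\}^\beta$ below the graph of $x\mapsto-\phi(\mathbf 1-x)$. By the right-continuity of $\phi$, this graph is $\xi_1$. Condition (A1) holds with a constant $g$.

If $d=0$, then $W_u$ is a multiple of $T$. If $d\ge1$, then for small $t$ it is a multiple of $\int_0^t(t-\tau)^{d-1}T(\tau)\,d\tau$. In both cases $W_u\in\mathrm{RV}_d$ for almost every $u$, and Lemma 1 completes the proof. $\square$
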